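# Minimax regret of individualized treatment regimes under logistic confounding by a sparsely observed trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment regime uses a patient's record to recommend a treatment. When the record consists of a few noisy measurements of a latent trajectory, functional Q-learning assumes that past treatment decisions depended on the trajectory only through the record. We ask what can be learned if they depended on the trajectory itself. We assume a functional logistic propensity, bounded outcomes and covariates, trajectories in a Hölder ball of order $r$, Gaussian errors of known variance, and a known, noninformative visit design with uniform visit times. The outcome model and the trajectory law are otherwise unrestricted. The answer is governed by the tail of the number $M$ of visits, which is assumed to have finite mean. If $M$ is bounded, the sign of the average treatment effect is not identified. If $P(M>k\mid M\ge k)\asymp k^{-\nu}$, put $\rho=(\nu-2)_+/(r+1)$. The minimax regret over a Vapnik–Chervonenkis class containing the constant regimes is then $n^{-1/(2+\rho)+o(1)}$ for a finite-dimensional, well-conditioned propensity model. It is $n^{-1/\max(4+\rho/2,\,2+\rho)+o(1)}$ for a smooth nonparametric one. For a Poisson number of visits with any fixed mean, the two rates are exactly $n^{-1/2}$ and $n^{-1/4}$. With Poisson visits and a probit link, no polynomial rate is attainable even if the propensity function is known.

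## 1 Introduction

Treatment decisions often rest on how a patient's condition has evolved. An individualized treatment regime (ITR) formalizes such a decision as a map from patient information to a treatment. Methods for estimating ITRs from fully observed curves were given by McKeague and Qian (2014) and Ciarleglio et al. (2015). Laber and Staicu (2018) considered records that are sparse, noisy and of unequal length. They modeled the record as a proxy for a latent trajectory, and observed that using the whole record requires a weaker causal assumption than using a scalar summary of it.

Their assumption (A3) still requires treatment to be independent of the trajectory given the record and the covariates. This can fail when the clinician knows the patient better than a handful of scores do. We determine how far one can go without it when the propensity is logistic in the trajectory and the visit design is known and noninformative. The unequal length of the records turns out to be decisive. No bounded number of visits identifies the effect of treatment. A Poisson number of visits, however small its mean, permits root-$n$ regret under a well-conditioned parametric propensity. Between these cases we find the exact minimax exponents.

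The closest causal work concerns finite-dimensional confounders measured with error. McCaffrey et al. (2013) construct unbiased inverse probability weights, and Dong and Millimet (2020) use deconvolution. Here most of the confounder is never measured, so correcting for additive noise is not enough. Proximal methods (Miao et al., 2018; Qi et al., 2024; Long and Zhang, 2026) rely on bridge functions or completeness conditions, which we do not assume. Liu and Ghassami (2026) approach mismeasured features through partial identification. Minimax rates for discretely observed curves are available for functional linear regression (Yan and Yao, 2026), but inverse propensities are nonlinear in the curve.

Several of our tools are borrowed. Estimating an analytic function without bias from a random number of draws is the idea behind the Poisson estimator (Beskos et al., 2006) and randomized truncation (Rhee and Glynn, 2015). Cesa-Bianchi et al. (2011) used it to learn from noisy features when the learner chooses how many copies to request. Removing Gaussian noise by adding imaginary noise goes back to Stefanski (1989). Logistic scores were reweighted into exponential form by Huang and Wang (2001), and moment-matching lower bounds appear in Lepski et al. (1999). Our contribution is the matching upper and lower bounds when the law of the number of visits is given and may be too light-tailed for the unbiased weights to have finite variance. The upper bounds combine interpolation with Taylor and Padé approximation. The lower bounds use a parity construction and a dual form of Padé approximation.

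Section 2 defines the model. Section 3 constructs the estimator and bounds its regret. Section 4 gives the lower bounds, and Section 5 discusses limitations. Proofs are in the Supplemental Material.

## 2 Optimal ITRs under latent confounding

The data are $n$ independent copies of $(\mathbf X,V,A,Y)$. Here $\mathbf X$ is a covariate vector, $A\in\{-1,1\}$ is the treatment, and $Y$ is an outcome for which larger values are preferred. The record is $V=\{(T_j,W_j)\}_{j=1}^M$ with $W_j=Z(T_j)+\epsilon_j$, where $Z$ is a latent function on $[0,1]$. Visits are listed in random order. We regard them as the first $M$ terms of an infinite sequence, and write $V_{1:j}$ for the first $j$ terms.

Let $Y^*(a)$ be the potential outcomes. For $\theta=(\alpha,\beta)$ put
$$\eta_\theta=\mathbf X^\top\alpha+\int_0^1\beta(t)Z(t)\,dt,\qquad \|\theta\|=\|\alpha\|_1+\|\beta\|_\infty .$$
Let $\|z\|_{C^r}$ be the largest of the sup norms of $z,\dots,z^{(\lceil r\rceil-1)}$ and the Hölder constant of order $r-\lceil r\rceil+1$ of the last of these. Fix $r>0$ and $s>1/2$, and let $\Theta=\{\theta:\|\alpha\|_1\le1,\ \|\beta\|_{C^s}\le1\}$. We assume:

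**(C1)** $Y=Y^*(A)$ and $|Y^*(a)|\le1$;

**(C2)** $\{Y^*(-1),Y^*(1)\}$ is independent of $A$ given $(\mathbf X,Z)$, and $P(A=a\mid\mathbf X,Z)=\{1+\exp(-a\eta_{\theta^*})\}^{-1}$ for some $\theta^*\in\Theta$;

**(C3)** $M$, all the $T_j$, all the $\epsilon_j$, and $\{\mathbf X,Z,A,Y^*(\cdot)\}$ are mutually independent, with $T_j\sim\mathrm{Uniform}[0,1]$, $\epsilon_j\sim\mathrm{Normal}(0,\sigma^2)$ and $\mathbb EM<\infty$; the law of $M$ and $\sigma>0$ are known;

**(C4)** $\mathbf X\in[-1,1]^p$ has first coordinate one, and $\|Z\|_{C^r}\le1$.

Let $\mathcal M_{\rm np}$ be the set of laws satisfying (C1)–(C4) for a given design. To define a parametric submodel, fix a finite-dimensional space $\mathcal B$ of smooth functions that contains the constants. Let $\mathcal M_{\rm par}\subset\mathcal M_{\rm np}$ consist of the laws for which $\beta^*\in\mathcal B$ and
$$(\mathbb E\eta_\theta^2)^{1/2}\ge\kappa\|\theta\|\quad\text{for all }\theta\in\mathbb R^p\times\mathcal B .$$
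The constant $\kappa>0$ is fixed and sufficiently small in terms of $p,r,\mathcal B$. Neither model restricts how the outcome depends on $(\mathbf X,Z)$.

An ITR is a measurable map $\pi(\mathbf x,v)\in\{-1,1\}$, and its value is $\mathcal V(\pi)=\mathbb EY^*\{\pi(\mathbf X,V)\}$. Let $\Pi$ be a class of ITRs that contains the two constant regimes. The minimax regret is
$$R_n(\mathcal M)=\inf_{\widehat\pi}\sup_{P\in\mathcal M}\mathbb E\Big\{\sup_{\pi\in\Pi}\mathcal V(\pi)-\mathcal V(\widehat\pi)\Big\},$$
where $\widehat\pi$ ranges over estimators with values in $\Pi$.

Adjusting for the record fails in this model. Let $Z$ be constant in time and equal to a fair sign, let $\eta_{\theta^*}=Z$, and let $Y^*(a)=Z/2-\varepsilon a$. With $Q(v,a)=\mathbb E(Y\mid V=v,A=a)$ and $L=\sigma^{-2}\sum_{j\le M} W_j$,
$$Q(V,1)-Q(V,-1)=\tfrac12\{\tanh(L+\tfrac12)-\tanh(L-\tfrac12)\}-2\varepsilon .$$
The first term is always positive. For small $\varepsilon>0$, maximizing the true $Q$-function therefore gives nearly every patient the worse treatment.

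Write $q_j=P(M=j)$ and $\bar q_j=P(M\ge j)$. We describe the tail of $M$ by an index $\nu\ge0$:

**(C5)** there are $c_0,C_0>0$ such that $c_0(j+1)^{-\nu}\le\bar q_{j+1}/\bar q_j\le C_0(j+1)^{-\nu}$ for all $j\ge0$.

Negative binomial laws have $\nu=0$ and Poisson laws have $\nu=1$. The Conway–Maxwell–Poisson laws $q_j\propto\lambda^j/(j!)^\nu$ realize every $\nu>0$. Throughout,
$$\rho=\frac{(\nu-2)_+}{r+1}.$$
The positive constants $c,C$ may change from line to line. They depend only on the model and the design.

## 3 Functional weighting for estimating optimal ITRs

Inverse probability weighting would use the unobserved weight $1+\exp(-A\eta_{\theta^*})$. Each visit supplies an unbiased estimator of $\eta_\theta$, namely
$$U_l(\theta)=\mathbf X^\top\alpha+\beta(T_l)W_l .$$
From these we build two statistics. The first, $\Gamma_j(\theta)$, estimates $e^{\eta_\theta}$ without using the first $j$ visits, which remain available for evaluating a regime. The second, $\Psi(\theta)$, is used to estimate $\theta^*$.

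### 3.1 Weights for $\nu<2$

Define
$$\Gamma_j(\theta)=\sum_{i\ge0}\frac{1_{M\ge j+i}}{i!\,\bar q_{j+i}}\prod_{l=1}^iU_{j+l}(\theta),\qquad \Psi(\theta)=\Gamma_1(\theta/2).\tag{1}$$
For fixed $j$, the $i$th term has $L^2$ norm at most a constant times $C^i(i!)^{\nu/2-1}$. This is summable when $\nu<2$.

### 3.2 Weights for $\nu\ge2$

We now truncate the series at degree $k$ and expand it around a pilot estimate of $\eta_\theta$. Let $\ell\sim k/\log k$ be a multiple of $\lceil r\rceil$, and put $I_l=[(l-1)/\ell,(l-\frac12)/\ell]$ for $l\le\ell$.

Given nodes $t_l\in I_l$, divide $[0,1]$ into $\ell/\lceil r\rceil$ equal cells and interpolate on each cell by a polynomial of degree $\lceil r\rceil-1$. The interpolant of $z$ is $\sum_lz(t_l)B_l$, where each $B_l$ is supported on one cell. Because the nodes are $1/(2\ell)$-separated, $|B_l|\le C$. Taylor's theorem then gives
$$\Big\|z-\sum_lz(t_l)B_l\Big\|_\infty\le C\ell^{-r}\quad\text{whenever }\|z\|_{C^r}\le1.\tag{2}$$

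For an offset $j$, take $t_l=T_{j+l}$ and set
$$\mathcal I_j=(2\ell)^\ell\prod_{l=1}^\ell1_{T_{j+l}\in I_l},\qquad 
\widetilde\eta=\mathbf X^\top\alpha+\sum_{l=1}^\ell\big(W_{j+l}+\sqrt{-1}\,\epsilon_l'\big)\int\beta B_l .$$
The $\epsilon'_l$ are auxiliary independent $\mathrm{Normal}(0,\sigma^2)$ variables, and $\mathbb E'$ denotes integration over them. For $g(x)=\sum_{i\le k}g_ix^i$ define
$$G_j(\theta;\lambda,g)=\mathcal I_j\sum_{i=0}^kg_i\frac{1_{M\ge j+\ell+i}}{\bar q_{j+\ell+i}}\,
\mathbb E'\Big[e^{\lambda\widetilde\eta}\prod_{l=1}^i\{U_{j+\ell+l}(\theta)-\widetilde\eta\}\Big].$$
This is taken to be zero when $\mathcal I_j=0$, and it is real by the symmetry of $\epsilon'$. We use the Taylor polynomial and the diagonal Padé numerator of the exponential,
$$g^{\rm T}(x)=\sum_{i=0}^k\frac{x^i}{i!},\qquad g^{\rm P}(x)=\sum_{i=0}^k\frac{(2k-i)!\,k!}{(2k)!\,(k-i)!}\frac{x^i}{i!},$$
and put
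$$\Gamma_j(\theta)=G_j(\theta;1,g^{\rm T}),\qquad\Psi(\theta)=G_1(\theta;\tfrac12,g^{\rm P}).\tag{3}$$

Two polynomials are needed because the two tasks differ. A weight must approximate $e^x$ itself. An estimating equation for $\theta^*$ needs only two functions whose ratio approximates $e^x$. The ratio $g^{\rm P}(x)/g^{\rm P}(-x)$ does so to order $2k$ at the cost of $k$ visits.

### 3.3 The estimator and its regret

Let $\mathbb P_n$ be the empirical measure. In the model $\mathcal M_{\rm par}$, replace $\Theta$ below by $\Theta\cap(\mathbb R^p\times\mathcal B)$.

**(FW1)** Define
$$\widehat{\mathcal S}(\theta,\theta')=-\mathbb P_n\big[A\,\Psi\{-A(\theta+\theta')/2\}\,U_1(\theta-\theta')\big],$$
and compute $\widehat\theta\in\arg\min_{\theta\in\Theta}\max_{\theta'\in\Theta}\widehat{\mathcal S}(\theta,\theta')$.

**(FW2)** Define
$$\widehat{\mathcal V}(\pi,\theta)=\mathbb P_n\Big[Y1_{\pi(\mathbf X,V)=A}+Y\sum_{j=0}^Mq_j1_{\pi(\mathbf X,V_{1:j})=A}\,\Gamma_j(-A\theta)\Big].$$

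**(FW3)** Let $\widehat\pi$ maximize $\widehat{\mathcal V}(\pi,\widehat\theta)$ over $\Pi$ to within $1/n$.

These steps use only observed visits, because $\Psi=0$ when $M=0$ and $\Gamma_j=0$ when $M<j$. When $\nu\ge2$, choose the degree so that $k\log k\sim\log n/(2r+\nu)$. The one exception is $\Psi$ in the model $\mathcal M_{\rm np}$, for which we use a degree $k'$ with $k'\log k'\sim\log n/(8r+6+\nu)$.

**Theorem 3.1.** *Assume (C1)–(C5), and let $\Pi$ be countable with Vapnik–Chervonenkis dimension $d<\infty$. Uniformly over the indicated model, the expected regret of $\widehat\pi$ is at most*
$$C\sqrt d\;n^{-1/(2+\rho)+o(1)}\ \text{ in }\mathcal M_{\rm par},\qquad 
C\sqrt d\;n^{-1/\max(4+\rho/2,\;2+\rho)+o(1)}\ \text{ in }\mathcal M_{\rm np}.$$
*If $\nu<2$, the $o(1)$ terms can be omitted.*

Countability is imposed only to avoid questions of measurability.

**Remark 3.2.** For $\nu<2$, the proof uses neither the smoothness of $Z$ nor the normality of the errors. It suffices that $|Z|\le1$ and that the errors are i.i.d. with mean zero and finite variance, which may be unknown.

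**Remark 3.3.** Let $\Pi_n$ be finite classes that increase sufficiently slowly to the regimes given by a countable algebra generating the Borel sets. Every ITR can be approximated in probability by such regimes. Theorem 3.1 then shows that, under each law in the model, $\mathcal V(\widehat\pi)$ converges in mean to the value of the unrestricted optimal ITR.

## 4 Lower bounds

The lower bounds hold for any $\Pi$ containing the constant regimes, including the class of all ITRs.

**Theorem 4.1.** *Assume (C1)–(C4).*

*(a) For every law of $M$, $R_n(\mathcal M_{\rm par})\ge cn^{-1/2}$ and $R_n(\mathcal M_{\rm np})\ge cn^{-1/4}$.*

*(b) If (C5) holds with $\nu\ge2$, then*
$$R_n(\mathcal M_{\rm par})\ge n^{-1/(2+\rho)-o(1)},\qquad R_n(\mathcal M_{\rm np})\ge n^{-1/(4+\rho/2)-o(1)}.$$

*(c) If $M\le m$ almost surely, there are two laws in $\mathcal M_{\rm par}$ that give the same distribution of the data and have average treatment effects of opposite signs. Moreover, $R_n(\mathcal M_{\rm par})\ge\{c(m+1)^{-r-1}\}^{m+1}$ for all $n$.*

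*The bounds for $\mathcal M_{\rm par}$ hold even if $\theta^*$ is revealed.*

Since $\mathcal M_{\rm par}\subset\mathcal M_{\rm np}$, Theorems 3.1 and 4.1 match.

**Corollary 4.2.** *Under the conditions of Theorem 3.1, with $\Pi$ fixed,*
$$R_n(\mathcal M_{\rm par})=n^{-1/(2+\rho)+o(1)},\qquad R_n(\mathcal M_{\rm np})=n^{-1/\max(4+\rho/2,\;2+\rho)+o(1)}.$$
*If $\nu<2$, then $R_n(\mathcal M_{\rm par})\asymp n^{-1/2}$ and $R_n(\mathcal M_{\rm np})\asymp n^{-1/4}$.*

There are two transitions. The first is at $\nu=2$, whatever the smoothness of the trajectories. The second is at $\nu=4r+6$, beyond which not knowing the propensity no longer affects the exponent. Table 1 gives examples.

| Law of $M$ | $\mathcal M_{\rm par}$ | $\mathcal M_{\rm np}$ |
|---|---|---|
| Negative binomial or Poisson | 1/2 | 1/4 |
| $\nu=4$ | 1/3 | 2/9 |
| $\nu=10$ | 1/6 | 1/6 |
| $\nu=14$ | 1/8 | 1/8 |
| Bounded | 0 | 0 |

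Table 1: The exponent $\lim_n -\log R_n/\log n$ for Lipschitz trajectories ($r=1$).

The logistic link cannot be replaced by its usual competitors. For a known continuous $H:[-1,1]\to(0,1)$, let $\mathcal M_H$ be the model (C1)–(C4) with the propensity replaced by $P(A=1\mid\mathbf X,Z)=H(\int Z)$.

**Theorem 4.3.** *Suppose that $\mathbb Ee^{uM}<\infty$ for all $u$, as holds for a Poisson law. If $R_n(\mathcal M_H)=O(n^{-\varepsilon})$ for some $\varepsilon>0$, then $\log\{H/(1-H)\}$ extends to an entire function. In particular, no polynomial rate is attainable for the probit or complementary log-log link.*

The logit plays a similarly special role in binary panel models (Chamberlain, 2010).

## 5 Discussion

We have determined the minimax regret exponents when treatment depends logistically on the latent trajectory. For study design, the results suggest that a randomly varying number of measurements can be more valuable than a larger fixed number.

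Our assumptions and those of Laber and Staicu (2018) are not nested. We drop their outcome models and allow confounding by $Z$. In exchange, we model the propensity and require that the visit times and measurement errors in $V$ not influence treatment. Scores that the clinician acted on must therefore be placed in $\mathbf X$.

We have not treated informative visits, unknown visit distributions, or unbounded trajectories such as Gaussian processes. For $\nu\ge2$, the subpolynomial factors remain open. Finally, the estimator is designed to attain the exponents, and we make no claim about its behavior at the sample sizes of clinical studies.

## Supplemental Material

### S.1 Properties of the weights

Let $\mathcal G=\sigma(\mathbf X,Z,A,Y)$. By (C3), $\Gamma_j$ is independent of $V_{1:j}$ given $\mathcal G$, and $\Psi$ is independent of $U_1$ given $\mathcal G$. The set $\Theta$ is convex, symmetric and compact. On it, $\|\theta\|\le2$ and $|\eta_\theta|\le2$.

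**Lemma S.1.** *If $\nu<2$, let $b=0$ and $v=1$. If $\nu\ge2$, there are numbers*
$$b=b_k=k^{-(r+1+o(1))k},\qquad v=v_k=k^{(\nu/2-1+o(1))k}$$
*for which the conclusions below hold when $k$ is large. For all $\theta,\theta'\in\Theta$:*

*(i) $|\mathbb E\{\Gamma_j(\theta)\mid\mathcal G\}-e^{\eta_\theta}|\le b$.*

*(ii) $w(\theta)=\mathbb E\{\Psi(\theta)\mid\mathcal G\}$ is a function of $(\mathbf X,Z)$ that satisfies $w(\theta)\ge c$ and $|w(\theta)-e^{\eta_\theta}w(-\theta)|\le b^2$.*

*(iii) There are random variables $F_j$, independent of $V_{1:j}$, such that $|\Gamma_j(\theta)|\le F_j$ and $|\Gamma_j(\theta)-\Gamma_j(\theta')|\le F_j\|\theta-\theta'\|$. The same bounds hold for $\Psi$ with $F_1$, and $\|F_1\|_2+\sum_jq_j\|F_j\|_2\le Cv$.*

*Proof.* By (C5) and $(j+i)!\le2^{i+j}i!\,j!$,
$$\bar q_{j+i}^{-1/2}\le a_jC^i(i!)^{\nu/2},\qquad a_j=2^{\nu j/2}\bar q_j^{-1/2}.\tag{4}$$
We have $\sum_jq_ja_j<\infty$. For $\nu>0$, this follows from $q_j\le\bar q_j\le C_0^j(j!)^{-\nu}$. For $\nu=0$, it follows from $q_j\bar q_j^{-1/2}\le2(\bar q_j^{1/2}-\bar q_{j+1}^{1/2})$.

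The weights are entire functions of $\theta$ along every complex line. By Cauchy's estimate, both pointwise bounds in (iii) hold if $F_j$ dominates the weights for all complex $\theta$ with $\|\theta\|\le3$. For such $\theta$, $|U_l(\theta)|\le3(1+|\epsilon_l|)$.

*The case $\nu<2$.* Replace $U_l$ in (1) by $3(1+|\epsilon_l|)$ to obtain $F_j$. By (4),
$$\|F_j\|_2\le a_j\sum_iC^i(i!)^{\nu/2-1}\le Ca_j,$$
which proves (iii). Termwise integration gives $\mathbb E(\Gamma_j\mid\mathcal G)=e^{\eta_\theta}$ and $w(\theta)=e^{\eta_\theta/2}$, which prove (i) and (ii).

*The case $\nu\ge2$.* Both polynomials have $|g_i|\le1/i!$. Put $\Xi=1+\ell^{-1}\sum_{l\le\ell}(|\epsilon_{j+l}|+|\epsilon_l'|)$. Since $|\int\beta B_l|\le C/\ell$, we have $|\widetilde\eta|\le C\Xi$. We may therefore take
$$F_j=\mathcal I_j\,\mathbb E'(e^{C\Xi}\Xi^k)\sum_{i=0}^k\frac{C^i1_{M\ge j+\ell+i}}{i!\,\bar q_{j+\ell+i}}\prod_{l=1}^i(1+|\epsilon_{j+\ell+l}|).$$
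The three factors are independent, and we bound their $L^2$ norms in turn.

- The first has norm $(2\ell)^{\ell/2}=k^{o(k)}$.
- The second has norm at most $C^\ell(k/\ell)^k=k^{o(k)}$, because $\Xi^k\le(k/\ell)^ke^{\ell\Xi}$ and $\mathbb Ee^{4\ell\Xi}\le C^\ell$.
- The third has norm at most $a_jk^{o(k)}(k!)^{\nu/2-1}$, by (4) and $(\ell+i)!\le(2k)^\ell i!$.

This proves (iii).

Now let $\theta\in\Theta$. Integrating out $M$ and the visits after $j+\ell$ turns $G_j$ into $\mathcal I_j\mathbb E'\{e^{\lambda\widetilde\eta}g(\eta_\theta-\widetilde\eta)\}$. Put
$$\bar\eta=\mathbf X^\top\alpha+\sum_lZ(T_{j+l})\int\beta B_l .$$
Given $\mathcal G$ and the nodes, $\widetilde\eta-\bar\eta$ is a rotation-invariant complex Gaussian variable. By the mean value property of entire functions, $\mathbb E(G_j\mid\mathcal G)$ is the average of
$$e^{\lambda\bar\eta}g(x),\qquad x=\eta_\theta-\bar\eta,$$
over nodes uniform on $\prod_lI_l$. By (2), $|x|\le C\ell^{-r}\le1$.

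Taylor's theorem now gives (i) with $b=(C\ell^{-r})^k/k!$, which has the stated order. Since $g^{\rm P}_0=1$ and $0<g_i^{\rm P}\le2^{-i}/i!$, we have $g^{\rm P}(x)\ge2-e^{1/2}>0$, so $w\ge c$. Finally, $w(\theta)-e^{\eta_\theta}w(-\theta)$ is the average of $e^{\bar\eta/2}\{g^{\rm P}(x)-e^xg^{\rm P}(-x)\}$. The classical Padé remainder formula (Baker and Graves-Morris, 1996) is
$$e^xg^{\rm P}(-x)-g^{\rm P}(x)=\frac{(-1)^kx^{2k+1}}{(2k)!}\int_0^1e^{ux}u^k(1-u)^k\,du .$$
As $(2k)!\ge(k!)^2$, this gives (ii) after enlarging the constant in $b$. ∎

### S.2 Proof of Theorem 3.1

We use the maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1). For a class $\mathcal F$ with envelope $F$,
$$\mathbb E\sup_{f\in\mathcal F}|(\mathbb P_n-P)f|\le\frac{C\|F\|_2}{\sqrt n}\sup_Q\int_0^1\sqrt{1+\log N\{u\|F\|_{Q,2},\mathcal F,L^2(Q)\}}\,du ,\tag{5}$$
where $N$ is the covering number and $Q$ ranges over finitely supported laws. By their Theorems 2.7.1 and 2.6.4, the $u$-entropy of $\Theta$ is at most $Cu^{-1/s}$, and that of $\Pi$ in any $L^2(Q)$ is at most $Cd\log(e/u)$.

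Since $s>1/2$, the integral in (5) is bounded for a class that is $F$-Lipschitz in $\theta\in\Theta$. If such a class is multiplied by indicators indexed by $\Pi$, the integral is at most $C\sqrt d$. To see this, cover $\Pi$ under the law proportional to $F^2dQ$.

*Step 1: the propensity.* Let $\eta^*=\eta_{\theta^*}$, $x(\theta)=\|\eta_\theta-\eta^*\|_{L^2(P)}$, $\mathcal S=\mathbb E\widehat{\mathcal S}$ and $\bar\theta=(\theta+\theta^*)/2$. Conditioning on $(\mathbf X,Z)$ gives
$$\mathcal S(\theta,\theta^*)=\mathbb E\left[\frac{w(\bar\theta)-e^{\eta^*}w(-\bar\theta)}{1+e^{\eta^*}}(\eta_\theta-\eta^*)\right].$$
By Lemma S.1(ii), the numerator is within $b^2$ of $w(-\bar\theta)(e^{\eta_{\bar\theta}}-e^{\eta^*})$. Also $\eta_{\bar\theta}-\eta^*=(\eta_\theta-\eta^*)/2$. Hence
$$\mathcal S(\theta,\theta^*)\ge cx(\theta)^2-b^2x(\theta).$$

Suppose that $|\widehat{\mathcal S}-\mathcal S|(\theta,\theta^*)\le\Delta_0+\Delta_1x(\theta)$ for all $\theta$. Because $\widehat{\mathcal S}$ is antisymmetric,
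$$\max_\theta\widehat{\mathcal S}(\theta^*,\theta)\le C(b^2+\Delta_1)^2+\Delta_0 .$$
By (FW1), $\widehat{\mathcal S}(\widehat\theta,\theta^*)$ obeys the same upper bound. It is also at least $cx(\widehat\theta)^2-(b^2+\Delta_1)x(\widehat\theta)-\Delta_0$. Therefore
$$x(\widehat\theta)\le C(b^2+\Delta_1+\Delta_0^{1/2}).$$

In $\mathcal M_{\rm np}$, take $\Delta_1=0$. Applying (5) with envelope $CF_1(1+|\epsilon_1|)$ gives $\mathbb E\Delta_0\le Cv/\sqrt n$.

In $\mathcal M_{\rm par}$, take $\Delta_0=0$. Expand the linear function $U_1(\theta-\theta^*)$ in a basis of $\mathbb R^p\times\mathcal B$, apply (5) to each coordinate, and use $\|\theta-\theta^*\|\le x(\theta)/\kappa$. This gives $\mathbb E\Delta_1\le Cv/\sqrt n$. Thus
$$\mathbb Ex(\widehat\theta)\le\begin{cases}C(b_k^2+v_k/\sqrt n)&\text{in }\mathcal M_{\rm par},\\ C\{b_{k'}^2+(v_{k'}/\sqrt n)^{1/2}\}&\text{in }\mathcal M_{\rm np}.\end{cases}\tag{6}$$

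*Step 2: the value.* By (C3),
$$\sum_jq_jP\{\pi(\mathbf X,V_{1:j})=A\mid\mathcal G\}=P\{\pi(\mathbf X,V)=A\mid\mathcal G\}.$$
Lemma S.1(i) then shows that $\mathbb E\widehat{\mathcal V}(\pi,\theta)$ is within $b_k$ of
$$\mathbb E\big\{Y1_{\pi(\mathbf X,V)=A}(1+e^{-A\eta_\theta})\big\}.$$
By (C1)–(C3), this equals $\mathcal V(\pi)$ when $\theta=\theta^*$. For other $\theta$, it differs from $\mathcal V(\pi)$ by at most $Cx(\theta)$.

Apply (5) to each term in (FW2), uniformly in $(\pi,\theta)$, and sum using Lemma S.1(iii). The result is
$$\mathbb E\sup_{\pi\in\Pi}|\widehat{\mathcal V}(\pi,\widehat\theta)-\mathcal V(\pi)|\le C\big\{b_k+v_k\sqrt{d/n}+\mathbb Ex(\widehat\theta)\big\}.\tag{7}$$
The expected regret is at most twice this quantity plus $1/n$.

*Step 3: the rates.* For $\nu<2$, substitute $b=0$ and $v=1$ in (6) and (7). For $\nu\ge2$, the choice of $k$ makes both $b_k$ and $v_k/\sqrt n$ equal to
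$$n^{-(r+1)/(2r+\nu)+o(1)}=n^{-1/(2+\rho)+o(1)}.$$
The choice of $k'$ makes both $b_{k'}^2$ and $(v_{k'}/\sqrt n)^{1/2}$ equal to
$$n^{-2(r+1)/(8r+6+\nu)+o(1)}=n^{-1/(4+\rho/2)+o(1)}.\qquad∎$$

### S.3 Two lemmas for the lower bounds

All our constructions have the following form. Let $\mu$ be a reference law for some latent variables that determine $(\mathbf X,Z)$, and generate $V$ as in (C3). For a function $f$ of the latent variables, define
$$[\![f]\!]=\|\mathbb E_\mu(f\mid\mathbf X,V)\|_{L^2(\mu)} .$$
This seminorm measures how much of $f$ is visible in one record.

Define $P_+$ and $P_-$ by giving the latent variables and $A=a$ the joint density $m_a^\pm$ with respect to $\mu$ and counting measure. Given the latent variables, let the $Y^*(a)$ be signs with means $f_a^\pm/m_a^\pm$, independent of $A$. The odds $m_1^\pm/m_{-1}^\pm$ will always be a function of $(\mathbf X,Z)$. The conditional independence in (C2) therefore holds, and
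$$\mathcal V_\pm(\pi)=\sum_a\mathbb E_\mu\left[\frac{1_{\pi(\mathbf X,V)=a}\,f_a^\pm}{P_\pm(A=a\mid\mathbf X,Z)}\right].\tag{8}$$

**Lemma S.2.** *Suppose that $m_a^\pm-|f_a^\pm|\ge c_*>0$, and that the regrets of every $\pi\in\Pi$ under $P_+$ and $P_-$ sum to at least $g_*$. If*
$$n\sum_a\big([\![m_a^+-m_a^-]\!]^2+[\![f_a^+-f_a^-]\!]^2\big)\le c_*,$$
*then $R_n(\{P_+,P_-\})\ge g_*/7$.*

*Proof.* Relative to the reference law of $(\mathbf X,V)$ and counting measure on $(a,y)$, one observation has density $\frac12\mathbb E_\mu(m_a^\pm+yf_a^\pm\mid\mathbf X,V)\ge c_*/2$. The chi-square divergence between these two densities is therefore at most $1/n$, and so is the Kullback–Leibler divergence. By Pinsker's inequality, the laws of the two samples are within $2^{-1/2}$ in total variation. Regrets are nonnegative, so the two expected regrets sum to at least $(1-2^{-1/2})g_*$. ∎

Fix a smooth nonzero $\psi$ supported in $(0,1)$ with $0\le\psi\le1$. For $1\le i\le N$ let $\psi_i(t)=\psi(2Nt-i+1)$; these functions have disjoint supports in $[0,\frac12]$. Let $\psi_0(t)=\psi(4t-3)$, which is supported in $[\frac34,1]$. Consider
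$$Z=Z_0+h_0\xi\psi_0+h\sum_{i=1}^N\omega_i\psi_i,\qquad h=c_1N^{-r}.\tag{9}$$
Under $\mu$, the variables $\mathbf X,Z_0,\xi,\omega_1,\dots,\omega_N$ are independent, and $\xi$ and the $\omega_i$ are fair signs. Choose $c_1\le1$ so that the last term of (9) has $C^r$ norm at most $\frac12$ for every $N$. Write $\omega_S=\prod_{i\in S}\omega_i$ and $(M)_i=M(M-1)\cdots(M-i+1)$.

**Lemma S.3.** *If $|S|=i$, then*
$$[\![\omega_S]\!]^2\le\Big(\frac{h^2}{\sigma^2N}\Big)^i\mathbb E(M)_i,\qquad 
[\![\xi\omega_S]\!]^2\le\frac{h_0^2}{\sigma^2}\Big(\frac{h^2}{\sigma^2N}\Big)^i\mathbb E(M)_{i+1}.$$
*In particular, $[\![\xi]\!]\le Ch_0$, also when $N=0$. If (C5) holds with $\nu\ge2$ and $N/2\le i\le N$, then*
$$[\![\omega_S]\!]\le C^NN^{-(r+\nu/2)i},\qquad[\![\xi\omega_S]\!]\le h_0C^NN^{-(r+\nu/2)i}.$$

*Proof.* Conditioning also on $Z_0$ can only increase the norms. Given $(\mathbf X,Z_0,V)$, the signs are independent, and $\omega_l$ has mean $\tanh L_l$, where
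$$L_l=\sigma^{-2}\sum_{j\le M}h\psi_l(T_j)\{W_j-Z_0(T_j)\}.$$
Given $M$ and the visit times, the $L_l$ are independent. They satisfy $\mathbb EL_l^2=s_l+s_l^2$, where $s_l=\sigma^{-2}h^2\sum_{j\le M}\psi_l(T_j)^2\le h^2M_l/\sigma^2$ and $M_l$ counts the visits in the $l$th interval of length $1/(2N)$. Hence
$$\mathbb E\tanh^2L_l\le\min(1,s_l+s_l^2)\le2h^2M_l/\sigma^2 .$$
The multinomial identity $\mathbb E\prod_{l\in S}M_l=(2N)^{-i}\mathbb E(M)_i$ gives the first bound. The second follows in the same way, with one more interval, of length $\frac14$.

Under (C5) with $\nu\ge2$,
$$\mathbb E(M)_i\le i!\sum_{m\ge i}2^mC_0^m(m!)^{-\nu}\le C^{i+1}(i!)^{1-\nu}.$$
The last two bounds follow because $i!\ge\{N/(2e)\}^i$ for $i\ge N/2$. ∎

### S.4 Proof of Theorem 4.1

In both constructions, the nonconstant coordinates of $\mathbf X$ are independent fair signs.

**The model $\mathcal M_{\rm par}$.** In (9), take $N\ge1$, $h_0=0$ and $Z_0=c\sum_l\zeta_l\phi_l$. Here the $\phi_l$ form an orthonormal basis of $\mathcal B$, the $\zeta_l$ are independent fair signs, and $c$ is small enough that $\|Z_0\|_{C^r}\le\frac12$. Then $\mathbb E\eta_\theta^2\ge\|\alpha\|_2^2+c^2\|\beta\|_2^2$ on $\mathbb R^p\times\mathcal B$, so the conditioning requirement holds for small $\kappa$.

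Let $\alpha^*=0$ and $\beta^*\equiv1$. Then
$$\eta^*=\int Z_0+\delta\sum_i\omega_i,\qquad\delta=\frac h{2N}\int\psi=c_2N^{-r-1},\qquad|\eta^*|\le1 .$$
For $0<u\le1$ and $[N]=\{1,\dots,N\}$, set
$$m_a^\pm=(1+e^{-a\eta^*})^{-1},\qquad f_1^\pm=\pm u\,\omega_{[N]}/8,\qquad f_{-1}^\pm=0 .$$
The latent variables have law $\mu$ under both $P_+$ and $P_-$, and we may take $c_*=1/8$. By (8), $\mathcal V_+=-\mathcal V_-$, $\mathcal V_\pm(-1)=0$, and
$$|\mathcal V_\pm(1)|=\frac u8\,\mathbb Ee^{-\int Z_0}\,\sinh^N\delta\ge\frac{u\delta^N}8 .$$
The two regrets of any $\pi$ therefore sum to at least $u\delta^N/8$. Lemma S.2 with the largest admissible $u$ gives
$$R_n(\mathcal M_{\rm par})\ge c\,\delta^N\min\Big\{1,\frac1{\sqrt n\,[\![\omega_{[N]}]\!]}\Big\}.$$

For (a), take $N=1$ and use $[\![\omega_1]\!]\le1$.

For (b), take the least $N$ with $\sqrt n\,C^NN^{-(r+\nu/2)N}\le1$, where $C$ is the constant in Lemma S.3. Then $N\log N\sim\log n/(2r+\nu)$, and $\delta^N=n^{-1/(2+\rho)+o(1)}$.

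For (c), take $N=m+1$. Lemma S.3 gives $[\![\omega_{[N]}]\!]=0$, so the two laws of the data coincide. The average treatment effects $\mathcal V_\pm(1)$ are nonzero and have opposite signs.

**The model $\mathcal M_{\rm np}$.** We hide a change in $\beta^*$ by also changing the law of $Z$. In (9), take $Z_0=0$, and allow $N=0$. Let $\alpha^*=0$. Choose smooth functions $\beta_\pm$ with $\|\beta_\pm\|_{C^s}\le1$ that equal $c_3>0$ on $[0,\frac12]$ and $\pm c_3$ on $[\frac34,1]$. The two linear predictors are
$$\eta_\pm=\eta_0\pm\gamma\xi,\qquad\eta_0=\delta\sum_i\omega_i,\qquad\delta=c_2c_3N^{-r-1},\qquad\gamma=\tfrac14c_3h_0\int\psi .$$
For $N\ge1$ we have $|\eta_0|\le N\delta\le N^{-r}$, and for $N=0$ we have $\eta_0=0$. The value of $\gamma$, and hence of $h_0$, is chosen below.

*Step 1: an algebraic identity.* Put
$$x_i=\omega_ie^{\delta\omega_i}=\omega_i\cosh\delta+\sinh\delta,\qquad y_i=-\omega_i\cosh\delta,$$
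so that $x_i+y_i=\sinh\delta$. Summing over subsets $J\subset[N]$, define
$$D_1=\sum_{|J|\le N/2}\ \prod_{i\in J}x_i\prod_{i\notin J}y_i,\qquad 
D_{-1}=-e^{-\eta_0}\sum_{|J|>N/2}\ \prod_{i\in J}x_i\prod_{i\notin J}y_i .$$
Expanding $\prod_i(x_i+y_i)$, and using $|x_i|,|y_i|\le e^\delta$, gives
$$D_1-e^{\eta_0}D_{-1}=\sinh^N\delta,\qquad|e^{\eta_0}D_{-1}|\le e\,2^N.\tag{10}$$
For $N=0$, this reads $D_1=1$ and $D_{-1}=0$.

In each term of $D_1$, at least $N/2$ factors are constant multiples of their own sign $\omega_i$. The same is true of $D_{-1}$ after distributing $e^{-\eta_0}$ over the factors, because
$$x_ie^{-\delta\omega_i}=\omega_i,\qquad y_ie^{-\delta\omega_i}=-\cosh\delta\,(\omega_i\cosh\delta-\sinh\delta).$$
In every remaining factor, the coefficient of $\omega_i$ is $O(1)$ and the constant term is $O(\delta)$. Hence, for $N\ge1$,
$$D_a=\sum_{|S|\ge N/2}d_{a,S}\,\omega_S,\qquad|d_{a,S}|\le C^N\delta^{N-|S|}.\tag{11}$$

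*Step 2: the two laws.* For $0<t\le2^{-N}/6$, define $\gamma$ by $\tanh\gamma=t\sinh^N\delta$. In both applications below, $\gamma$ is small enough that (C4) holds. Set
$$m_{-1}^\pm=\Lambda^{-1}(e^{-\eta_0}\pm t\xi D_{-1}),\qquad m_1^\pm=e^{\eta_\pm}m_{-1}^\pm ,$$
where $\Lambda$ is the normalizing constant. The propensity is then exactly logistic with coefficient function $\beta_\pm$. By (10),
$$\Lambda m_1^\pm=(\cosh\gamma\pm\xi\sinh\gamma)(1\pm t\xi e^{\eta_0}D_{-1})
=\cosh\gamma+t\sinh\gamma\;e^{\eta_0}D_{-1}\pm t\cosh\gamma\;\xi D_1 .$$
Since $\mathbb E_\mu\xi=0$, the same $\Lambda$ serves for both laws. Since $t|e^{\eta_0}D_{-1}|\le\frac12$, all four densities are at least $2c_*$ for an absolute constant $c_*>0$.

Take $f_a^\pm=c_*\xi$ for both treatments and both laws. The sum in Lemma S.2 is then at most
$$Ct^2\max_a[\![\xi D_a]\!]^2.\tag{12}$$

*Step 3: separation.* Write $\pi=\pi(\mathbf X,V)$. By (8),
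$$\mathcal V_\pm(\pi)=c_*\mathbb E_\mu\big\{e^{-\pi\eta_0}(\xi\cosh\gamma\mp\pi\sinh\gamma)\big\}.$$
Thus $\mathcal V_+(-1)$ and $\mathcal V_-(1)$ are both at least $c_*\gamma$. For any $\pi$,
$$|\mathcal V_+(\pi)+\mathcal V_-(\pi)|=2c_*\cosh\gamma\,\big|\mathbb E_\mu\{\xi(e^{-\pi\eta_0}-1)\}\big|\le C\|\eta_0\|_\infty[\![\xi]\!]\le C\|\eta_0\|_\infty\gamma .$$
Here we used that $\xi$ is independent of the $\omega_i$ given $(\mathbf X,V)$ under $\mu$. If $N=0$ or $N$ is large, the two regrets of any $\pi$ therefore sum to at least $c_*\gamma$.

*Step 4: the rates.* For (a), take $N=0$. Then $\gamma\asymp t$, and (12) is at most $Ct^4$ by Lemma S.3. Lemma S.2 with $t=cn^{-1/4}$ gives the claim.

For (b), take $t=2^{-N}/6$, so that $\gamma=e^{O(N)}N^{-(r+1)N}$. By (11) and Lemma S.3,
$$[\![\xi D_a]\!]\le C^N\gamma\max_{N/2\le i\le N}N^{-(r+1)(N-i)-(r+\nu/2)i}\le C^N\gamma\,N^{-(r+1/2+\nu/4)N}.$$
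The last inequality holds because the exponent is nonincreasing in $i$ when $\nu\ge2$. Hence (12) is at most $C^NN^{-(4r+3+\nu/2)N}$.

Take the least $N$ for which this bound is at most $c_*/n$. Then $N\log N\sim\log n/(4r+3+\nu/2)$, and Lemma S.2 gives
$$R_n(\mathcal M_{\rm np})\ge c\gamma=n^{-(r+1)/(4r+3+\nu/2)+o(1)}=n^{-1/(4+\rho/2)+o(1)}.\qquad∎$$

### S.5 Proof of Theorem 4.3

Let $e_k$ be the error of best uniform approximation of $1/H$ on $[-1,1]$ by polynomials of degree at most $k$. We show that $e_k^{1/k}\to0$, and may assume that every $e_k$ is positive. By the Hahn–Banach theorem, there is a signed measure $\tau$ of total variation one that annihilates these polynomials and satisfies $\int H^{-1}d\tau=e_k$, where $H^{-1}=1/H$.

Let $\mathbf X$ be constant, and let $Z(\cdot)\equiv\zeta$ with $\zeta\sim\mu=(|\tau|+\delta_0)/2$, where $\delta_0$ is the point mass at zero. Set
$$m_1^\pm=H(\zeta),\qquad m_{-1}^\pm=1-H(\zeta),\qquad f_1^\pm=\pm c\,\frac{d\tau}{d\mu},\qquad f_{-1}^\pm=0 .$$
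Since $|d\tau/d\mu|\le2$, the positivity condition of Lemma S.2 holds for a small $c$ depending only on $H$. By (8), $\mathcal V_+=-\mathcal V_-$, $\mathcal V_\pm(-1)=0$ and $\mathcal V_\pm(1)=\pm ce_k$. The two regrets of any regime thus sum to at least $ce_k$.

Let $\mathcal L_\zeta$ be the likelihood ratio of the record under $Z\equiv\zeta$ against $Z\equiv0$, and let $\mathbb E_0$ denote expectation under the latter. Then $\int\mathcal L_\zeta\,d\mu\ge\frac12$ and $\mathbb E_0(\mathcal L_\zeta\mathcal L_{\zeta'}\mid M)=e^{M\zeta\zeta'/\sigma^2}$. For every $u>1$,
$$[\![d\tau/d\mu]\!]^2\le2\,\mathbb E_0\Big(\int\mathcal L_\zeta\,d\tau\Big)^2
=2\,\mathbb E\sum_{i>k}\frac{(M/\sigma^2)^i}{i!}\Big(\int\zeta^id\tau\Big)^2\le2u^{-k}\,\mathbb Ee^{uM/\sigma^2}.$$
Lemma S.2 therefore applies with $n=\lfloor c_uu^k\rfloor$ for some $c_u>0$. For large $k$, it gives
$$e_k\le CR_n(\mathcal M_H)\le C_uu^{-\varepsilon k}.$$
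As $u$ is arbitrary, $e_k^{1/k}\to0$.

Bernstein's theorem (Lorentz, 1966) states that a continuous function on $[-1,1]$ whose approximation errors have this property extends to an entire function. Exchanging the treatments gives the same conclusion for $1/(1-H)$. The entire extensions of $1/H-1$ and $1/(1-H)-1$ have product one. The odds $H/(1-H)$ therefore extend to an entire function without zeros, which has an entire logarithm.

The probit and complementary log-log response functions are themselves nonconstant and entire. If $1/H$ and $1/(1-H)$ were entire too, $H$ would omit both 0 and 1 on the complex plane. This contradicts Picard's theorem. ∎
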